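# A Short Proof of the Nishida–Okano Strict Performance Guarantee for Event-Based Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishida and Okano recently gave conditions under which a rollout controller with sparse, event-based actuation has a strictly smaller average cost than the optimal periodic controller of a given period. They also expressed the gap as an integral against an invariant measure. Their theorem concerns linear Gaussian systems with positive-definite weights, a stationary Kalman filter, an output matrix of full column rank, and a nonaliasing period that divides the lookahead horizon. Strictness requires, in addition, that some actuation pattern beat the periodic one at some state estimate. This paper gives a short proof of the whole theorem under the same assumptions. The key observation is that the cost incurred and the cost saved are nonnegative and have a known total, so that lower bounds on both determine both. No small sets, recurrence theory, or ergodic theorem are needed.

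**Index Terms.** Average cost, event-based control, invariant measure, linear quadratic control, rollout algorithm.

## I. Introduction

Operating an actuator or sending it a command consumes energy and bandwidth. Sparse control [1] and event-based control [2] save these resources by acting only at selected times. Since a periodic schedule also saves them, a basic question is whether choosing the times online does strictly better.

Rollout algorithms [3] suit this question, because they are built to improve on a base policy. Antunes and Heemels [4] obtained a strict improvement over periodic control for full-state feedback with held inputs. Nishida and Okano [5], [6] treated linear quadratic (LQ) control with noisy outputs and with inputs that vanish between actuations. Their main result [6, Th. 3] identifies the gap in average cost as the stationary mean of the saving predicted at each rollout step, and shows that this mean is positive under their assumptions.

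The difficult step is the passage from time averages to the stationary mean. The closed loop switches discontinuously, and the saving can grow quadratically with the state estimate. In [6], the sampled estimate is shown to be an open set irreducible, strongly aperiodic T-chain satisfying a drift condition. The $f$-norm ergodic theorem and a companion result for random initial states [7, Ths. 14.0.1 and 14.3.4] then give the limit. One could shorten this route by using the proof of Harris' theorem due to Hairer and Mattingly [8]. That still requires a minorization on a sublevel set, a tuned weighted norm, and a contraction estimate. Either route proves convergence for a whole class of unbounded functions, which is more than the control problem needs.

*Contributions:* This paper contributes a simpler proof.

1. We prove [6, Th. 3] under its original hypotheses, Assumptions 1–4 below, including existence and uniqueness of the invariant measure. The Markov chain theory is replaced by one short lemma, which uses only a second-moment bound and a bounded, positive transition density.
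2. The unbounded saving needs no tail estimate. The Fatou inequalities for the cost incurred and the cost saved add up to an equality, so each of them is an equality.

We use no result of [6]. Besides basic linear algebra and integration theory, we use the Kalman filter, solvability of the algebraic Riccati equation, and weak sequential compactness of bounded sets in $L^2$. We neither need nor reprove the intermediate $f$-ergodicity statement [6, Lemma 6].

The algorithm, the one-window cost identity, and the use of the rank condition to obtain a positive density come from [6]. Theorems 1 and 2 below condense the corresponding arguments there. The tools we substitute are classical. Averaging distributions to find an invariant measure is due to Krylov and Bogolyubov [9]. Weak compactness of averaged densities and the uniqueness argument through positive parts are standard for Markov operators [10]; see [11] for recent work on invariant measures without the Feller property. Lower semicontinuity along occupation measures is central to Borkar's approach to Markov decision processes [12], and applying Fatou's lemma to two complementary terms is the device behind Pratt's lemma [13]. Our observation is that the rollout identity makes these tools sufficient.

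*Organization:* Section II states the problem, and Section III describes the controller. Section IV proves the guarantees, with the new argument in Section IV-C. Section V covers the rate-constrained problem, Section VI gives an example, and Section VII concludes.

*Notation:* We write $\|x\|_M^2=x^\top Mx$, and $\mathcal N(a,M)$ for the Gaussian law with mean $a$ and covariance $M$. For a measure $\nu$, a transition kernel $\mathcal P$, and a function $\phi$, we put
$$
\nu(\phi)=\int\phi\,d\nu,\qquad \mathcal P\phi(x)=\int\phi(z)\,\mathcal P(x,dz),\qquad \nu\mathcal P=\int\mathcal P(x,\cdot)\,\nu(dx).
$$
The measure $\nu$ is invariant if $\nu\mathcal P=\nu$. All functions are Borel measurable.

## II. Problem Formulation

The setting is that of [6]. The plant is
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}
$$
with $x_k\in\mathbb R^{n_x}$. The vectors $x_0\sim\mathcal N(\bar x_0,\Omega_{x_0})$, $w_k\sim\mathcal N(0,\Omega_w)$, and $v_k\sim\mathcal N(0,\Omega_v)$, $k\ge0$, are mutually independent, and $\Omega_w,\Omega_v\succ0$. The pair $(A,B)$ is controllable and $(A,C)$ is observable.

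Let $\mathcal I_k$ consist of the outputs up to time $k$ and the decisions before time $k$. A policy chooses $u_k$ and $\delta_k\in\{0,1\}$ as functions of $\mathcal I_k$, subject to $u_k=0$ whenever $\delta_k=0$. Its cost is
$$
J=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k=0}^{N-1}\left(\|x_k\|_Q^2+\|u_k\|_R^2+\theta\delta_k\right), \tag{2}
$$
where $R\succ0$ and $\theta\ge0$. We allow $\theta=0$ for use in Section V.

Fix a period $p$ and a lookahead horizon $h$. The following assumptions are in force throughout.

**Assumption 1.** Distinct eigenvalues of $A$ have distinct $p$th powers.

**Assumption 2.** The period $p$ divides $h$.

**Assumption 3.** (i) $Q\succ0$. (ii) The matrix $\tilde\Sigma:=\Omega_{x_0}$ solves the stationary filter equation $\tilde\Sigma=A\Sigma A^\top+\Omega_w$, where
$$
\Sigma:=\tilde\Sigma-\Omega_\omega,\qquad \Omega_\omega:=\tilde\Sigma C^\top(C\tilde\Sigma C^\top+\Omega_v)^{-1}C\tilde\Sigma. \tag{3}
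$$

We use the standard properties of the Kalman filter [14, Ch. 7]. Under any policy, the conditional law of $x_k$ given $\mathcal I_k$ is $\mathcal N(\hat x_k,\Sigma)$, where $\hat x_0$ is Gaussian and
$$
\hat x_{k+1}=A\hat x_k+Bu_k+\omega_k. \tag{4}
$$
The correction $\omega_k\sim\mathcal N(0,\Omega_\omega)$ is a function of $\mathcal I_{k+1}$ and is independent of $\mathcal I_k$.

The benchmark $J^{\rm per}$ is the least cost among policies with periodic triggering, that is, with $\delta_k=1$ exactly when $p$ divides $k$.

## III. Rollout Approach to Event-Based Control

This section recalls the controller of [6] and proves the two routine LQ facts that we need.

### A. Periodic Policy With a Fixed Control Period

Lifting the problem over one period gives the pair $(A^p,B_p)$, where $B_p=A^{p-1}B$, and the weights
$$
Q_p=\sum_{i=0}^{p-1}(A^i)^\top QA^i,\qquad S_p=\sum_{i=1}^{p-1}(A^i)^\top QA^{i-1}B,\qquad R_p=R+\sum_{i=0}^{p-2}(A^iB)^\top QA^iB.
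$$
The associated algebraic Riccati equation is
$$
\begin{aligned}
\tilde P_p&=Q_p+(A^p)^\top\tilde P_pA^p-\tilde F_p^\top(R_p+B_p^\top\tilde P_pB_p)\tilde F_p,\\
\tilde F_p&=-(R_p+B_p^\top\tilde P_pB_p)^{-1}(S_p^\top+B_p^\top\tilde P_pA^p).
\end{aligned} \tag{5}
$$
Such an equation has a unique positive-definite solution when the stage cost is positive definite and the pair is stabilizable [15]. Here the lifted stage cost is at least $\|x\|_Q^2+\|u\|_R^2$. To check stabilizability, let $z^*A^p=\zeta z^*$ with $z\ne0$ and $\zeta\neq0$. By Assumption 1, only one factor of $A^p-\zeta I=\prod_{\lambda^p=\zeta}(A-\lambda I)$ is singular. Hence $z^*A=\lambda z^*$ for some $\lambda\neq0$, and $z^*B_p=\lambda^{p-1}z^*B\ne0$ by controllability.

### B. Rollout-Based Algorithm

Index the actuation patterns $(\rho_0^{(m)},\dots,\rho_{h-1}^{(m)})\in\{0,1\}^h$ by $m\in\mathcal M$, with $m=1$ the periodic pattern. For each pattern, start from $P_h=\tilde P_p$ and compute backward, omitting the superscript $(m)$,
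$$
\begin{aligned}
H_s&=R+B^\top P_{s+1}B, & F_s&=-H_s^{-1}B^\top P_{s+1}A,\\
M_s&=F_s^\top H_sF_s, & P_s&=Q+A^\top P_{s+1}A-\rho_sM_s.
\end{aligned} \tag{6}
$$
The score of pattern $m$ at the estimate $x$ is
$$
W_m(x)=x^\top P_0^{(m)}x+\operatorname{tr}(P_0^{(m)}\Sigma)+\beta^{(m)}+\gamma^{(m)},
$$
where
$$
\beta^{(m)}=\sum_{s=0}^{h-1}\big(\operatorname{tr}(P_{s+1}\Omega_w)+\rho_s\operatorname{tr}(M_s\Sigma)\big),\qquad \gamma^{(m)}=\theta\sum_{s=0}^{h-1}\rho_s.
$$
Let $\iota(x)$ be the smallest index minimizing $W_m(x)$, and put $\hat\chi_\ell=\hat x_{\ell h}$.

*Algorithm 1 ([6]):* At each time $\ell h$, select $m=\iota(\hat\chi_\ell)$. For $s=0,\dots,h-1$, set $\delta_{\ell h+s}=\rho_s^{(m)}$ and
$$
u_{\ell h+s}=\rho_s^{(m)}F_s^{(m)}\hat x_{\ell h+s}. \tag{7}
$$

We denote the cost of this policy by $J^{\rm ro}$. Since there are finitely many gains, all its signals are square integrable.

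Let $Z_\ell$ be the sum of the stage costs in (2) over the window $\ell h\le k<(\ell+1)h$. Define
$$
V(x)=x^\top\tilde P_px+\operatorname{tr}(\tilde P_p\Sigma),\qquad b=\beta^{(1)}+\gamma^{(1)},
$$
so that $V(\hat x_k)=\mathbb E[x_k^\top\tilde P_px_k\mid\mathcal I_k]$. Fix $\alpha\in(0,1)$ with $Q\succeq\alpha\tilde P_p$. Since the stage costs are nonnegative, every policy satisfies
$$
hJ=\limsup_{L\to\infty}\frac1L\sum_{\ell=0}^{L-1}\mathbb EZ_\ell,\qquad \mathbb E[Z_\ell\mid\mathcal I_{\ell h}]\ge\alpha V(\hat\chi_\ell). \tag{8}
$$

**Lemma 1.** Suppose that a policy with square-integrable inputs follows, in window $\ell$, a pattern $m$ determined by $\mathcal I_{\ell h}$. Then
$$
\mathbb E[Z_\ell+V(\hat\chi_{\ell+1})\mid\mathcal I_{\ell h}]\ge W_m(\hat\chi_\ell),
$$
with equality for the inputs (7).

*Proof.* If $u=\rho_su$, completing the square with (6) gives
$$
\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_{P_{s+1}}^2=\|x\|_{P_s}^2+\rho_s\|u-F_sx\|_{H_s}^2.
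$$
Apply this at $k=\ell h+s$. Replacing $Ax_k+Bu_k$ by $x_{k+1}$ adds $\operatorname{tr}(P_{s+1}\Omega_w)$ to the conditional mean of the left side. On the right side,
$$
\mathbb E\big[\|u_k-F_sx_k\|_{H_s}^2\mid\mathcal I_k\big]=\|u_k-F_s\hat x_k\|_{H_s}^2+\operatorname{tr}(M_s\Sigma).
$$
Condition on $\mathcal I_{\ell h}$, sum over $s$, and add $\gamma^{(m)}$. The two sides of the claim differ by the conditional mean of $\sum_s\rho_s\|u_{\ell h+s}-F_s\hat x_{\ell h+s}\|_{H_s}^2$. This is nonnegative and vanishes under (7). ∎

**Lemma 2.** We have $W_1=V+b$ and $hJ^{\rm per}=b$. The value $J^{\rm per}$ is attained by applying $u_k=\tilde F_p\hat x_k$ at the multiples of $p$.

*Proof.* For $m=1$, the last $p-1$ steps of the window are idle, so
$$
X:=P_{h-p+1}=\sum_{i=0}^{p-2}(A^i)^\top QA^i+(A^{p-1})^\top\tilde P_pA^{p-1}.
$$
It follows that
$$
\begin{aligned}
R+B^\top XB&=R_p+B_p^\top\tilde P_pB_p,\\
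B^\top XA&=S_p^\top+B_p^\top\tilde P_pA^p,\\
Q+A^\top XA&=Q_p+(A^p)^\top\tilde P_pA^p.
\end{aligned}
$$
The next step of (6) is therefore (5), giving $F_{h-p}=\tilde F_p$ and $P_{h-p}=\tilde P_p$. Repeating this $h/p$ times yields $P_0^{(1)}=\tilde P_p$, that is, $W_1=V+b$.

Under periodic triggering with square-integrable inputs, Lemma 1 now telescopes to
$$
\sum_{\ell=0}^{L-1}\mathbb EZ_\ell\ge Lb+\mathbb EV(\hat\chi_0)-\mathbb EV(\hat\chi_L).
$$
Equality holds for the gain $\tilde F_p$, so its cost satisfies $hJ\le b$. Conversely, a periodically triggered policy of finite cost has square-integrable inputs, and (8) gives $\sum_{\ell<L}\mathbb EV(\hat\chi_\ell)=O(L)$. Thus $\mathbb EV(\hat\chi_L)$ is bounded along a subsequence, and $hJ\ge b$. ∎

## IV. Stability and Performance Analysis

From now on, the loop is closed by Algorithm 1. Iterating (4) and (7) over a window with pattern $m$ gives
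$$
\hat\chi_{\ell+1}=\Phi_m\hat\chi_\ell+\Gamma_m\bar\omega_\ell
$$
for fixed matrices $\Phi_m$ and $\Gamma_m$. Here $\bar\omega_\ell$ stacks $\omega_{\ell h},\dots,\omega_{\ell h+h-1}$ and is independent of $\mathcal I_{\ell h}$. The last block of $\Gamma_m$ is the identity. Hence, given $\mathcal I_{\ell h}$, the law of $\hat\chi_{\ell+1}$ is $\mathcal P(\hat\chi_\ell,\cdot)$, where
$$
\mathcal P(x,\cdot)=\mathcal N(\Phi_{\iota(x)}x,\Sigma_{\iota(x)}),\qquad \Sigma_m=\Gamma_m(I_h\otimes\Omega_\omega)\Gamma_m^\top\succeq\Omega_\omega. \tag{9}
$$
In particular, $\{\hat\chi_\ell\}$ is a Markov chain with kernel $\mathcal P$.

Consider a window that starts from the estimate $x$, so that the state has law $\mathcal N(x,\Sigma)$. Let $\bar c(x)$ be its expected cost. Then $\bar c(\hat\chi_\ell)=\mathbb E[Z_\ell\mid\mathcal I_{\ell h}]$. The saving in such a window, which is the function $g$ of [6], is
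$$
g(x)=W_1(x)-\min_{m\in\mathcal M}W_m(x).
$$
The calculations in (8) and Lemma 1 are valid for every starting estimate. They give $\bar c\ge\alpha V$ and $\bar c+\mathcal PV=W_1-g$. With Lemma 2, we obtain the pointwise cost balance
$$
\boxed{\ \bar c+g+\mathcal PV=V+b,\qquad \bar c\ge\alpha V\ge0,\qquad g\ge0.\ } \tag{10}
$$
All three guarantees follow from (9) and (10).

### A. Mean-Square Stability

**Theorem 1** ([6, Th. 1])**.** Under Assumptions 1–3, Algorithm 1 gives $\sup_k\mathbb E\|x_k\|^2<\infty$.

*Proof.* By (10), $\mathcal PV\le(1-\alpha)V+b$. Induction gives
$$
\mathbb EV(\hat\chi_\ell)\le K:=\mathbb EV(\hat\chi_0)+b/\alpha\qquad\text{for all }\ell. \tag{11}
$$
Also $\bar c\le V+b$. For $k$ in window $\ell$, we therefore have $\lambda_{\min}(Q)\,\mathbb E\|x_k\|^2\le\mathbb E\bar c(\hat\chi_\ell)\le K+b$. ∎

### B. Performance Guarantee

Define the averaged distributions $\nu_L$ by
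$$
\nu_L(\phi)=\frac1L\sum_{\ell=1}^{L}\mathbb E\phi(\hat\chi_\ell).
$$
For bounded $\phi$, and also for $\phi=V$, telescoping gives
$$
\nu_L(\phi)-\nu_L(\mathcal P\phi)=\frac{\mathbb E\phi(\hat\chi_1)-\mathbb E\phi(\hat\chi_{L+1})}{L}\longrightarrow0. \tag{12}
$$

**Theorem 2** ([6, Th. 2])**.** Under Assumptions 1–3, $J^{\rm ro}\le J^{\rm per}$.

*Proof.* Omitting the first window does not change the limit in (8). Integrating (10) against $\nu_L$ and using (12), we obtain
$$
hJ^{\rm ro}=\limsup_{L\to\infty}\nu_L(\bar c),\qquad \lim_{L\to\infty}\big(\nu_L(\bar c)+\nu_L(g)\big)=b. \tag{13}
$$
The claim follows from $g\ge0$ and $b=hJ^{\rm per}$. ∎

### C. Strict Performance Guarantee

Write $W_1(x)-W_m(x)=x^\top D_mx+d_m$, where
$$
D_m=P_0^{(1)}-P_0^{(m)},\qquad d_m=\operatorname{tr}(D_m\Sigma)+\beta^{(1)}-\beta^{(m)}+\gamma^{(1)}-\gamma^{(m)}.
$$
The remaining hypothesis of [6] is the following.

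**Assumption 4.** (i) $\operatorname{rank}C=n_x$. (ii) For some $m\ne1$, either $\lambda_{\max}(D_m)>0$ or $d_m>0$.

Since $\tilde\Sigma\succeq\Omega_w\succ0$, part (i) and (3) give $\Omega_\omega\succ0$. The finitely many covariances in (9) are then positive definite. Thus $\mathcal P(x,\cdot)$ has a density $q(x,\cdot)$, and there is a constant $\kappa$ such that
$$
0<q(x,z)\le\kappa\qquad\text{for all }x,z. \tag{14}
$$
The lower bound will give uniqueness of the invariant measure, and the upper bound will give existence.

**Lemma 3.** Under Assumptions 1–3 and 4(i), $\mathcal P$ has exactly one invariant probability measure $\pi$. It has an everywhere positive density, and
$$
\pi(\phi)\le\liminf_{L\to\infty}\nu_L(\phi)\qquad\text{for every }\phi\ge0. \tag{15}
$$

*Proof.* *Positivity and uniqueness.* Any nonzero finite invariant measure $\sigma$ has the density $z\mapsto\int q(x,z)\,\sigma(dx)$, which is positive everywhere. Suppose that two invariant probability measures have difference $\eta\ne0$, with Jordan decomposition $\eta=\eta^+-\eta^-$. From $\eta^+\mathcal P\ge\eta\mathcal P=\eta$ and $\eta^+\mathcal P\ge0$, we get $\eta^+\mathcal P\ge\eta^+$. The total masses agree, so $\eta^+$ is invariant, and hence so is $\eta^-$. Both are nonzero, because $\eta$ has total mass zero. Both therefore have everywhere positive densities, contradicting their mutual singularity.

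*Existence.* By (14), $\nu_L$ has a density $r_L\le\kappa$, so $\int r_L^2\,dz\le\kappa$. Every subsequence of $\{r_L\}$ thus has a further subsequence converging weakly in $L^2(\mathbb R^{n_x})$ to some $r\ge0$. Put $\pi(dz)=r(z)\,dz$. Along this subsequence,
$$
\nu_L(\phi)\to\pi(\phi) \tag{16}
$$
for all bounded $\phi$ with bounded support. By (11) and Markov's inequality,
$$
\nu_L(\{\|z\|>t\})\le \frac{K}{\lambda_{\min}(\tilde P_p)\,t^2}\qquad\text{for all }L\text{ and }t>0.
$$
Hence $\pi$ has mass one, and (16) extends to all bounded $\phi$. Applying (16) to $\phi$ and $\mathcal P\phi$ in (12) shows that $\pi$ is invariant.

*The inequality.* By uniqueness, all these subsequences have the same limit, so (16) holds along the whole sequence. For $\phi\ge0$ and $j\in\mathbb N$,
$$
\pi(\min\{\phi,j\})=\lim_L\nu_L(\min\{\phi,j\})\le\liminf_L\nu_L(\phi).
$$
Letting $j\to\infty$ proves (15). ∎

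We can now prove the main theorem.

**Theorem 3** ([6, Th. 3])**.** Under Assumptions 1–3 and 4(i), the chain $\{\hat\chi_\ell\}$ has a unique invariant probability measure $\pi$, and
$$
J^{\rm ro}=J^{\rm per}-\frac1h\int_{\mathbb R^{n_x}}g\,d\pi. \tag{17}
$$
If Assumption 4(ii) also holds, then $\int g\,d\pi>0$ and $J^{\rm ro}<J^{\rm per}$.

*Proof.* Take $\pi$ from Lemma 3. By (11) and (15), $\pi(V)\le K$. We may therefore integrate (10) against $\pi$ and cancel $\pi(\mathcal PV)=\pi(V)$, which leaves
$$
\pi(\bar c)+\pi(g)=b.
$$
Now use (13), applying (15) once to $\bar c$ and once to $g$:
$$
b-\pi(g)=\pi(\bar c)\le hJ^{\rm ro}=b-\liminf_{L\to\infty}\nu_L(g)\le b-\pi(g).
$$
The two ends coincide. Since $b=hJ^{\rm per}$, this proves (17).

Under Assumption 4(ii), $g(x)\ge x^\top D_mx+d_m>0$ either at $x=0$ or at a large multiple of a leading eigenvector of $D_m$. As $g$ is continuous and nonnegative and $\pi$ has a positive density, $\pi(g)>0$. ∎

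*Remark 1:* The rank condition is used only to obtain (14). The proof therefore remains valid whenever $\Sigma_m\succ0$ for all $m\in\mathcal M$. Assumption 4(ii) cannot be weakened: if it fails, then $g\equiv0$ and the algorithm always selects the periodic pattern.

## V. Event-Based Control With a Hard Constraint

The second algorithm of [6] enforces the average actuation rate $1/p$. It is Algorithm 1 with $\theta=0$ and with $\mathcal M$ restricted to the patterns containing exactly $h/p$ ones. The cost (2) is then purely quadratic.

**Corollary 1** ([6, Cors. 1 and 2])**.** Under Assumptions 1–3, the restricted algorithm has actuation rate $1/p$, is mean-square stable, and has quadratic cost at most that of optimal control with period $p$. The inequality is strict if Assumption 4 holds with $\theta=0$ and with $m$ in the restricted set.

*Proof.* Each window contains $h/p$ actuations, which gives the rate. The proofs above hold for any $\theta\ge0$ and any set of patterns containing the periodic one. ∎

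## VI. Illustrative Example

A scalar case allows (10) to be checked by hand. Let $A=B=C=Q=\Omega_w=1$, $R=\Omega_v=\Omega_{x_0}=2$, $p=h=1$, and $\theta>0$. Then $\Sigma=\Omega_\omega=1$, $\tilde P_p=2$, and $\tilde F_p=-1/2$, so $V(x)=2x^2+2$ and $b=3+\theta$.

Actuating has score $2x^2+5+\theta$, and idling has score $3x^2+5$. The closed loop is as follows.

| Region | Decision | $\mathcal P(x,\cdot)$ | $\bar c(x)$ | $g(x)$ |
|---|---|---|---|---|
| $x^2<\theta$ | idle | $\mathcal N(x,1)$ | $x^2+1$ | $\theta-x^2$ |
| $x^2\ge\theta$ | actuate | $\mathcal N(x/2,1)$ | $\tfrac32x^2+1+\theta$ | $0$ |

In both rows, $\bar c+g+\mathcal PV=2x^2+5+\theta=V+b$. Theorem 3 gives
$$
J^{\rm ro}=3+\theta-\int\max\{\theta-x^2,0\}\,\pi(dx)<3+\theta=J^{\rm per}.
$$
The kernel jumps at $x=\pm\sqrt\theta$, so $\mathcal P\phi$ can be discontinuous even when $\phi$ is continuous. This is why Lemma 3 takes limits of densities: they give (16) for all bounded measurable functions.

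## VII. Conclusion

We have reproved the strict performance guarantee of Nishida and Okano, with its exact formula for the gap, under the original assumptions. A bounded, positive transition density and a second-moment bound supply the invariant measure. The cost balance then turns two Fatou inequalities into the formula. Systems for which some $\Sigma_m$ is singular are outside the scope of this argument and remain a topic for further study.
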